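# Sorted Costs and the Curse of Dimensionality: Minimax Estimation of Mean Electricity Prices under the Merit-Order Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a study of Germany's nuclear phaseout, fuel prices were left out of a nonparametric price model because of the curse of dimensionality. We ask whether the curse is present when each daily price curve consists, as the merit-order model says, of the sorted marginal costs of a random portfolio of plants. For $d-1$ market factors, $n$ days and curves of bounded slope, the minimax integrated squared error for the mean price function has the exact order $n^{-1/2-1/(2d^2+2d+2)}$. It improves to $n^{-1/2-1/(4d+2)}$ if the portfolio never changes, and we determine all rates in between. Pointwise tests remain subject to the curse, but an average price effect can be tested at the parametric rate with any number of factors.

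**Keywords:** electricity spot prices, merit order, metric entropy, minimax rate, sliced Wasserstein barycenter, sparse functional data.

## 1. Introduction

Germany closed a large part of its nuclear capacity in March 2011. To measure the effect on electricity prices, one must compare days before and after this date under equal market conditions. Liebl (2019a) does so nonparametrically for two conditions, residual demand and temperature. He omits the prices of gas, coal and CO₂ allowances, citing the curse of dimensionality, and limits their influence by short event windows. We ask whether the economic model behind his analysis is subject to the curse in the first place.

That model is the merit order. Plants are switched on in the order of their marginal costs, and the last plant needed sets the price. Marginal costs are affine in fuel and emission prices. We therefore collect $q\ge1$ market factors in $z\in[0,1]^q$, put $d=q+1$, and describe a plant by a vector $x=(x_0,y)\in[-1,1]^d$ with cost $x_0+y\cdot z$. Nonlinear temperature effects can be included by adding transformations of temperature to $z$. A *portfolio* is any probability measure $\nu$ on $[-1,1]^d$. Its supply at price $p$ and its price at demand $u\in(0,1)$ are

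$$F_\nu(p,z)=\nu\{x:\ x_0+y\cdot z\le p\},\qquad Q_\nu(u,z)=\inf\{p:\ F_\nu(p,z)\ge u\}.$$

Outages and maintenance make the portfolio $\nu_i$ of day $i$ random. As in Liebl (2019a), we observe a few noisy points on each daily curve:

$$Y_{ij}=X_i(U_{ij},Z_i)+\epsilon_{ij},\qquad X_i=Q_{\nu_i},\qquad j=1,\dots,m,\quad i=1,\dots,n.\tag{1.1}$$

The target is the mean price function $\mu(u,z)=\mathbb E X_i(u,z)$.

It is not evident that this structure helps. Sorting creates kinks wherever two plants change places. Moreover, $\mu$ is an average of inverse supply curves and need not be the price curve of any portfolio. We show that the minimax squared error is nevertheless $o(n^{-1/2})$ in every dimension, and we find its exact order. That order depends on how many different portfolios can occur.

The statistical literature on model (1.1) relies on smoothness. Jiang and Wang (2010) and Liebl (2019a,b) use local linear estimators of a twice differentiable mean, for which the squared rate with $d$ regressors is $n^{-4/(4+d)}$. Coulon and Howison (2009) already view the price as a quantile of the bids, and Ghelasi and Ziel (2025) fit merit orders with finitely many parameters.

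The closest mathematical results concern the convex hull of half-space indicators, which contains every supply function $F_\nu$. Its entropy was bounded by Ball and Pajor (1990), and matching lower bounds are due to Makovoz (1996) and Siegel and Xu (2024). Our exponent for a fixed portfolio is inherited from that theory. For averages of price curves, the general convex hull bounds of Carl, Kyrezi and Pajor (1999) lead only to $n^{-1/2}$, up to logarithms. Such averages are also the slice-wise Wasserstein barycenters of Bonneel et al. (2015); see Chen and Müller (2023) for their use in regression with distribution-valued responses. We know of no earlier sharp entropy bound or minimax rate for them.

Section 2 gives the minimax rate and Section 3 treats two-sample tests. Section 4 evaluates the rates for the phaseout study, and Section 5 discusses limitations. Assumptions and proofs are collected in the appendix.

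## 2. Nonparametric estimation

Fix $L>0$. Let $\mathcal Q$ be the set of functions $Q_\nu$ that are $L$-Lipschitz in $u$ for every $z$. No other smoothness is assumed. For $M\in\{1,2,\dots,\infty\}$, let $\mathcal M_M$ be the set of means of random elements of $\mathcal Q$ that take at most $M$ values. Thus $M=1$ is a fixed portfolio, and $M=\infty$ imposes no restriction.

The days are independent, the errors are Gaussian and $m$ is fixed. Let $\Lambda$ be the average of the laws of the $nm$ pairs $(U_{ij},Z_i)$. We assume $\Lambda\le\Gamma\,\lambda\otimes\Pi$, where $\lambda$ is Lebesgue measure on $(0,1)$ and $\Pi$ is any known probability measure on $[0,1]^q$. Define

$$M_n=n^{\frac{d(d-1)}{2(d^2+d+1)}},\qquad \rho_{n,M}=\left(\frac{\min\{M,M_n\}}{n^{d+1}}\right)^{\frac1{2d+1}}.$$

Let $\hat\mu$ minimize $\sum_{ij}(Y_{ij}-f(U_{ij},Z_i))^2$ over a smallest $\rho_{n,M}^{1/2}$-net of $\mathcal M_M$ in $L^2(\lambda\otimes\Pi)$.

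**Theorem 2.1 (Minimax rate).**

*(i) Under Assumptions A1–A4, $\ \mathbb E\|\hat\mu-\mu\|_{L^2(\Lambda)}^2\le C\rho_{n,M}$.*

*(ii) Fix any design satisfying A3–A5 and let $n\ge n_0$. For every estimator $\tilde\mu$ there is a law of the curves satisfying A1 under which $\ \mathbb E\|\tilde\mu-\mu\|_{L^2(\Lambda)}^2\ge c\rho_{n,M}$.*

*The constants $C$, $c>0$ and $n_0$ depend only on $q,L,\sigma,\Gamma,m$.*

The two extreme cases are

$$\rho_{n,1}=n^{-\frac12-\frac1{4d+2}},\qquad \rho_{n,\infty}=n^{-\frac12-\frac1{2(d^2+d+1)}}.$$

These are the classical rates for functions of $d$ variables with $(d+1)/2$ and $d/2+1/(d+1)$ derivatives, respectively. Between them the risk grows like $M^{1/(2d+1)}$, until it saturates at $M\asymp M_n$.

The lower bound explains why a changing portfolio costs a power of $n$. A group of plants with periodically spaced costs puts a fine ripple on the price curve. Changes in the rest of the portfolio shift this ripple, which then carries information as a radio carrier wave does. Different portfolios can use different carriers, and their signals survive averaging. Saturation occurs when all carrier frequencies are taken.

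Let $H(t,A)$ be the logarithm of the size of a smallest $t$-net of $A$ in $L^2(\lambda\otimes\Pi)$, and put

$$\beta=\frac{2d}{d+1},\qquad \beta_\infty=\frac{2d(d+1)}{d^2+d+2},\qquad h_M(t)=\min\big\{M^{\frac1{d+1}}t^{-\beta},\ t^{-\beta_\infty}\big\}.$$

**Corollary 2.1 (Metric entropy).** *If $\Pi$ is Lebesgue measure, then $H(t,\mathcal M_M)\asymp h_M(t)$ as $t\to0$, uniformly in $M$.*

The slope bound excludes jumps. Without it we still obtain a rate faster than $n^{-1/3}$ in every dimension, although we do not claim that it is sharp.

**Proposition 2.1 (Unbounded slopes).** *Assume A1–A4 with $\mathcal Q$ replaced by the set $\mathcal Q^*$ of all $Q_\nu$. Then least squares over a suitable net has risk at most $Cn^{-(d+1)/(3d+1)}$.*

**Remark.** Fuel prices are highly persistent, and the upper bounds allow for this. One may condition on an arbitrary path $Z_1,\dots,Z_n$ and take its empirical measure as $\Pi$. It then suffices that, given the path, the daily demand vectors are independent and each $U_{ij}$ has a density bounded by $\Gamma$.

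## 3. Nonparametric two-sample inference

Consider two independent samples of $n$ days, before ($B$) and after ($A$) an intervention. Their means are $\mu_B,\mu_A\in\mathcal M_\infty$ and their design laws are $\Lambda_B,\Lambda_A$. Liebl (2019a) tests equality of the means at single points. For that purpose the merit order gives no gain over an arbitrary Lipschitz function.

**Proposition 3.1 (Pointwise tests).** *Assume A2–A5 for both samples. Fix $(u_0,z_0)\in(0,1)\times[0,1]^q$ and $\varepsilon>0$. There is $c>0$ such that, for all large $n$, some pair $\mu_A,\mu_B\in\mathcal M_1$ satisfies*

$$\mu_A(u_0,z_0)-\mu_B(u_0,z_0)\ge cn^{-1/(d+2)},$$

*while the law of the data is within total variation distance $\varepsilon$ of a law with $\mu_A\equiv\mu_B$.*

Averaging changes this. Choose a probability measure $\Lambda_0$ of reference market conditions and let $\tau=\int(\mu_A-\mu_B)\,d\Lambda_0$. If the intervention can only raise prices, $\tau$ is the $L^1(\Lambda_0)$ distance between the means. For each period $P\in\{A,B\}$, choose weights $w^P_{ij}\in[0,\Gamma]$ that minimize

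$$\sup_{Q\in\mathcal Q}\Big|\frac1{nm}\sum_{ij}w^P_{ij}\,Q(U^P_{ij},Z^P_i)-\int Q\,d\Lambda_0\Big|,$$

and call the minimum $I_P$. Put

$$\hat\tau=\frac1{nm}\sum_{ij}\big(w^A_{ij}Y^A_{ij}-w^B_{ij}Y^B_{ij}\big),\qquad \bar\sigma^2=d^2+\sigma^2.$$

Balancing weights of this kind are taken from Kallus (2020) and Hirshberg and Wager (2021). What the merit order adds is that $I_P$ is of parametric order.

**Theorem 3.1 (Two-sample test).** *Assume A1–A3 for both samples. The test that rejects $H_0:\tau\le0$ when*

$$\hat\tau>I_A+I_B+2\Gamma\bar\sigma\sqrt{\log(1/\alpha)/n}$$

*has level $\alpha$ for every $n$. If $\Lambda_0\le\Gamma\Lambda_P$ for both periods, then $\mathbb E|\hat\tau-\tau|\le Cn^{-1/2}$, and for $\tau>0$ the power is at least $1-C_\alpha/(\tau\sqrt n)$.*

Apart from this overlap condition, the distribution of the factors may change arbitrarily between the periods. The rate cannot be improved, since $\mathcal Q$ contains constant curves.

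## 4. Application

The parametric benchmarks in Liebl (2019a) use four factors: temperature and the prices of gas, coal and CO₂. His nonparametric analysis uses temperature alone. The table lists the exponent $a$ in the minimax integrated squared error $n^{-a}$.

| Factors $q$ | Lipschitz | Twice differentiable | Merit order, $M=\infty$ | Merit order, $M=1$ |
|---|---|---|---|---|
| 1 | 1/2 | 2/3 | 4/7 | 3/5 |
| 2 | 2/5 | 4/7 | 7/13 | 4/7 |
| 3 | 1/3 | 1/2 | 11/21 | 5/9 |
| 4 | 2/7 | 4/9 | 16/31 | 6/11 |
| $\to\infty$ | 0 | 0 | 1/2 | 1/2 |

Adding the three omitted prices lowers the exponent from about $0.57$ to $0.52$ under the merit order, and from $0.67$ to $0.44$ under two derivatives. From three factors on, the merit order with a slope bound is the more informative assumption.

## 5. Discussion

The merit-order model removes the curse of dimensionality from the rate for the mean price function and for average price effects, but not for effects at single points. A study that controls for all factors should therefore test averages.

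Our results concern rates. The constants depend on $d$, we give no efficient algorithm for $\hat\mu$ or for the weights, and we have not reanalyzed the phaseout data. Unlike Liebl (2019a), we assume independent daily portfolios and keep $m$ fixed. The sharp rates for growing $m$ and for curves with jumps remain open.

## Appendix: Assumptions and proofs

**A1 (Portfolios).** The $X_i$ are iid, jointly measurable random elements of $\mathcal Q$ that take at most $M$ values.

**A2 (Errors).** The $\epsilon_{ij}$ are iid $N(0,\sigma^2)$ with $\sigma>0$ and are independent of the curves. The number $m\ge1$ is fixed.

**A3 (Random design).** The vectors $(U_{i1},\dots,U_{im},Z_i)$ are independent over $i$ and independent of the curves and errors. They need not be identically distributed, and dependence within a day is unrestricted.

**A4 (Demand).** $\Lambda\le\Gamma\,\lambda\otimes\Pi$.

**A5 (Full support).** $\Pi$ is Lebesgue measure and $\Lambda\ge\Gamma^{-1}\lambda\otimes\Pi$.

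Write $\|\cdot\|$ for the norm of $L^2(\lambda\otimes\Pi)$. Constants $C,c$ may change from line to line and never depend on $n$, $M$ or $\Pi$. Every $Q_\nu$ is bounded by $d$ and is $1$-Lipschitz in $z$ for the $\ell_1$ norm. Requiring the points of a net to lie in the covered set changes its radius by at most a factor of two.

For a subset $A$ of a Hilbert space with isonormal process $G$, let $W(A)$ be the supremum of $\mathbb E\max_{a\in A_0}G(a)$ over finite $A_0\subset A$. This Gaussian width is subadditive under Minkowski sums and is unchanged by translations and closed convex hulls. We use three published results.

**(T1)** The inequalities of Dudley and Sudakov (Ledoux and Talagrand, 1991):
$$W(A)\le C\int_0^{\operatorname{diam}A}\sqrt{H(s,A)}\,ds,\qquad H(t,A)\le CW(A)^2/t^2.$$
Dudley's bound also holds for centered processes with sub-Gaussian increments.

**(T2)** If a class of functions bounded by one has $L^2$ covering numbers at most $C_1t^{-V}$ under a probability measure, then its closed convex hull has entropy at most $C_2t^{-2V/(V+2)}$. Here $C_2$ depends only on $C_1$ and $V$ (van der Vaart and Wellner, 1996, Theorem 2.6.9).

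**(T3)** For every probability measure on $[-1,1]^d$ and $t\in(0,1)$, there is a multiset of at most $C_dt^{-\beta}$ points in the cube whose empirical measure differs from it by at most $t$ on every half-space. This is the theorem of Matoušek (1995), applied to a sufficiently large sample from the measure.

### A.1. Upper bounds

**Lemma A.1 (One portfolio).** *For $0<t\le1$ we have $H(t,\mathcal Q)\le Ct^{-\beta}$ and $H(t,\mathcal Q^*)\le Ct^{-2\beta}$. The sup-norm entropy of $\mathcal Q$ is at most $Ct^{-\beta}\log(2/t)$.*

**Proof.** Regard the indicators $1\{x_0+y\cdot z\le p\}$ as functions of $(p,z)\in[-d,d]\times[0,1]^q$. The squared $L^2(dp\otimes\Pi)$ distance between those of two plants $x,x'$ is at most $|x-x'|_1$. So (T2) applies with $V=2d$, and $\{F_\nu\}$ has entropy at most $Ct^{-\beta}$.

Fix $z$, take two portfolios, and let $S$ be the region between the graphs of their price curves $Q,Q'$. Its vertical sections have length $h(u)=|Q(u)-Q'(u)|\le 2d$. Almost all its horizontal sections have length $|F(p)-F'(p)|$. Hence

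$$\int h^2\,du\le2d\int|F-F'|\,dp\le C\Big(\int(F-F')^2dp\Big)^{1/2},$$

which gives the bound for $\mathcal Q^*$ after integration over $z$.

Now let both curves be $L$-Lipschitz, and let $p$ lie in the middle half of the vertical section at $u$. Then $(u',p)\in S$ for all $u'\in(0,1)$ with $|u'-u|<h(u)/(4L)$. The horizontal section at $p$ therefore has length at least $h(u)/(4\max\{L,d\})$. Integrating this length over $S$ gives

$$\int(Q-Q')^2du\le8\max\{L,d\}\int(F-F')^2dp,\tag{A.1}$$

and the bound for $\mathcal Q$ follows.

For the sup-norm, let $t<1/4$. Approximate $\nu$ by (T3) and round the points to the grid $t\mathbb Z^d$, obtaining $\nu'$. There are at most $\exp\{Ct^{-\beta}\log(2/t)\}$ possible results. If $Q_\nu\in\mathcal Q$, then $|Q_\nu-Q_{\nu'}|\le(L+d)t$ for $2t\le u\le1-2t$. By the slope bound, two members of $\mathcal Q$ with the same $\nu'$ differ by at most $Ct$ everywhere. ∎

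Lemma A.1 and Dudley's inequality yield a fact that we use twice:

$$\operatorname{diam}A\le C\delta\ \text{ and }\ H(s,A)\le Cs^{-\beta}\text{ for }s\le C\delta\quad\Longrightarrow\quad W(A)\le C\delta^{1/(d+1)}.\tag{A.2}$$

**Lemma A.2 (Means).** *For $0<t\le1$ and all $M$, $\ H(t,\mathcal M_M)\le Ch_M(t)$.*

**Proof.** *The case $M=\infty$.* Divide the domain into $K^d$ congruent cubes. Let $\mathsf P$ be the orthogonal projection onto the functions that are constant on each cube. For $Q\in\mathcal Q$ we have $\|Q-\mathsf PQ\|\le(L+q)/K$, and $I-\mathsf P$ is a contraction. Since $\mathcal M_\infty$ lies in the closed convex hull of $\mathcal Q$, (A.2) gives

$$W\big((I-\mathsf P)\mathcal M_\infty\big)\le W\big((I-\mathsf P)\mathcal Q\big)\le CK^{-1/(d+1)}.$$

Let $B$ be a ball of radius $2t$, where $t\le 2d$. Its image under $\mathsf P$ has width at most $2tK^{d/2}$. Sudakov's inequality therefore gives

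$$H(t,\mathcal M_\infty\cap B)\le C\big(K^d+t^{-2}K^{-2/(d+1)}\big).$$

With $K=\lceil t^{-2(d+1)/(d^2+d+2)}\rceil$, the right side is at most $Ct^{-\beta_\infty}$. Thus $H(t,\mathcal M_\infty)\le H(2t,\mathcal M_\infty)+Ct^{-\beta_\infty}$, and we sum a geometric series.

*Finite $M$.* We may assume $M\le t^{-2d(d-1)/(d^2+d+2)}$, since otherwise $h_M(t)=t^{-\beta_\infty}$. Put $\delta=t\sqrt M\le t^{2(d+1)/(d^2+d+2)}$. Let $Q^\circ$ be a point nearest to $Q$ in a smallest $\delta$-net of $\mathcal Q$, and write

$$\mu=\sum_{l\le M}\pi_lQ_l=\sum_l\pi_lQ_l^\circ+\sum_l\pi_l(Q_l-Q_l^\circ).$$

To cover the first sum within $t$, list the $M$ net points and approximate $\pi$ within $t/d$ in $\ell_1$. This costs entropy $CM\delta^{-\beta}+M\log(1+2d/t)\le CM\delta^{-\beta}$.

The second sum lies in the convex hull of $R=\{Q-Q^\circ:Q\in\mathcal Q\}$. This set has diameter at most $2\delta$. For $s\le2\delta$ it satisfies $H(s,R)\le H(\delta,\mathcal Q)+H(s/2,\mathcal Q)\le Cs^{-\beta}$. By (A.2) and Sudakov's inequality, its convex hull has entropy at most $C\delta^{2/(d+1)}t^{-2}$ at radius $t$. Both bounds equal $CM^{1/(d+1)}t^{-\beta}$. ∎

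The next lemma is the usual bound for least squares over a net (compare Yang and Barron, 1999), adapted to dependence within days.

**Lemma A.3.** *Let $\hat\mu$ be the least squares estimator over a finite set $\mathcal N$ of functions bounded by $d$. Under A1–A3, also with $\mathcal Q^*$ in place of $\mathcal Q$,*

$$\mathbb E\|\hat\mu-\mu\|^2_{L^2(\Lambda)}\le4\min_{f\in\mathcal N}\|f-\mu\|^2_{L^2(\Lambda)}+16\bar\sigma^2\,\frac{\log|\mathcal N|}n.$$

**Proof.** For $f\in\mathcal N$ put $h_{ij}=(f-\mu)(U_{ij},Z_i)$ and

$$a_i=\frac1m\sum_jh_{ij}^2\le4d^2,\qquad N_i=\frac1m\sum_jh_{ij}\big(Y_{ij}-\mu(U_{ij},Z_i)\big).$$

Given the design, $N_i$ is centered and, by Hoeffding's lemma, sub-Gaussian with variance proxy $\bar\sigma^2a_i$. The estimator minimizes $\xi(f)=n^{-1}\sum_i(a_i-2N_i)$, and $\mathbb E\xi(f)=\|f-\mu\|^2_{L^2(\Lambda)}$. With $\theta=1/(4\bar\sigma^2)$,

$$\mathbb Ee^{-\theta(a_i-2N_i)}\le\mathbb Ee^{-\theta a_i/2}\le e^{-\theta\,\mathbb Ea_i/4},$$

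because $e^{-s}\le1-s/2$ on $[0,1]$. By independence over days,

$$\mathbb E\exp\Big\{n\theta\Big(\tfrac14\|f-\mu\|^2_{L^2(\Lambda)}-\xi(f)\Big)\Big\}\le1.$$

Sum over $\mathcal N$, apply Jensen's inequality, and use $\mathbb E\xi(\hat\mu)\le\min_f\mathbb E\xi(f)$. ∎

**Proof of Theorem 2.1, part (i).** For $t^2=\rho_{n,M}$ one has $h_M(t)\le nt^2$. Apply Lemmas A.2 and A.3 together with A4. ∎

**Proof of Proposition 2.1.** Let $A$ be a smallest $t$-net of $\mathcal Q^*$. Since $\beta>1$, Lemma A.1 and Dudley's inequality give $W(A)\le Ct^{1-\beta}$. Sudakov's inequality then gives $H(t,\operatorname{conv}A)\le Ct^{-2\beta}$. Every mean is within $t$ of $\operatorname{conv}A$. Apply Lemma A.3 with $t^2=n^{-1/(1+\beta)}$. ∎

### A.2. Lower bounds

Multiplying all plants by a constant in $(0,1]$ multiplies all curves by that constant, which amounts to changing $\sigma$ and rescaling the loss. It therefore suffices to construct portfolios with some fixed slope bound.

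Put $b=1/(8q)$, so that $|y\cdot z|\le1/8$ for $y\in[-b,b]^q$. Let $\phi$ be the $q$-th derivative of a smooth function supported in $(-1/2,1/2)$, chosen so that $|\phi'|\le1$ and $\phi(0)>0$. Let $g$ be a real Schwartz function with $\int\phi g=1$ whose Fourier transform is supported in $\{1\le|\xi|\le2\}$. Such a $g$ exists because $\hat\phi$ is analytic and not identically zero.

**Proof of Theorem 2.1, part (ii).** Families of nearly orthogonal ridge functions were used by Makovoz (1996) and Siegel and Xu (2024). We place a separate such family on each of many carriers.

*Step 1: Portfolios.* Let $1/r$ be a large integer and $K=r^{-(d+1)/2}$, so that $Kr\to\infty$ as $r\to0$. A *channel* is a pair $l=(k,v)$ with

$$k\in(2\pi/r)\mathbb Z\cap[K,2K],\qquad v\in(kr)^{-1}\mathbb Z^q\cap[-b,b]^q.$$

For small $r$ there are at least $c_0(Kr)^d=c_0r^{-d(d-1)/2}$ channels. Select $M'\le M$ of them. Put

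$$\mathcal Y=r\mathbb Z^q\cap[-b,b]^q,\qquad \mathcal S=r\mathbb Z\cap[-1/8,1/8].$$

The parameters are $\omega_\iota\in[-1,1]$, indexed by $\iota=(l,s,y)$ with $s\in\mathcal S$ and $y\in\mathcal Y$. Their number is of order $M'r^{-d}$.

Let $\eta\in(0,1)$ be a constant, to be fixed in Step 3. Portfolio $l$ is the equally weighted mixture of four measures:

1. $y=0$, with $x_0$ uniform on $[-1,1]$;
2. $y=v$, with $x_0$ of density $1+\cos(kx_0)$ on $[-1/2,1/2]$;
3. $y=-v$, with $x_0$ uniform on $[-1/2,1/2]$;
4. $y$ uniform on $\mathcal Y$, with $x_0$ of conditional density $1+\eta\sum_s\omega_{l,s,y}\phi'((x_0-s)/r)$ on $[-1/2,1/2]$.

All costs lie in $[-1,1]$, where the first component ensures a cost density $f_l\ge1/8$. Hence the price curve $Q_l$ is $8$-Lipschitz. For $|p|\le3/8$, with $\vartheta=k(p-v\cdot z)$,

$$F_l(p,z)=\frac12+\frac78p+\frac{\sin\vartheta}{4k}+D_l(p,z),\tag{A.3}$$

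where

$$D_l=\sum_{s,y}\omega_\iota D_\iota,\qquad D_\iota(p,z)=\frac{\eta r}{4|\mathcal Y|}\,\phi\Big(\frac{p-s-y\cdot z}r\Big).$$

For $|p|>1/4+r/2$, $F_l$ does not depend on $\omega$. Writing $\partial_\iota=\partial/\partial\omega_\iota$, the implicit function theorem gives

$$\partial_\iota Q_l(u,z)=-\frac{D_\iota}{f_l}\big(Q_l(u,z),z\big).\tag{A.4}$$

Each day one of the $M'$ portfolios is drawn uniformly, so $\mu_\omega=M'^{-1}\sum_lQ_l\in\mathcal M_M$. Give the $\omega_\iota$ independent priors with density $\cos^2(\pi\omega/2)$. This prior is centered and has Fisher information $\pi^2$.

*Step 2: Test functions.* With $\tilde p=\frac87(u-\frac12)$, define

$$e_\iota(u,z)=g\Big(\frac{\tilde p-s-y\cdot z}r\Big)\cos\big(k(\tilde p-v\cdot z)\big).$$

We claim that for all real coefficients $a_\iota$,

$$\Big\|\sum_\iota a_\iota e_\iota\Big\|^2\le Cr\sum_\iota a_\iota^2.\tag{A.5}$$

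It suffices to prove this with the cosine replaced by the complex exponential and with $\tilde p$ ranging over $\mathbb R$. The Fourier transform in $\tilde p$ of the $\iota$-th function, at frequency $k+\zeta$, is

$$r\,\hat g(r\zeta)\,e^{-\mathrm i\zeta s}\,e^{-\mathrm i(\zeta y+kv)\cdot z}.$$

It vanishes unless $1/r\le|\zeta|\le2/r$, so different values of $k$ give disjoint supports.

Fix $k$ and such a $\zeta$. The vectors $\zeta y+kv$ are $1$-separated in the maximum norm. For equal $v$ this follows from $|\zeta|r\ge1$. For different $v$ the distance is at least $1/r-4b/r\ge1$.

Majorize the indicator of $[0,1]^q$ by a multiple of a product of Fejér kernels whose Fourier transform vanishes outside $(-1,1)^q$. The exponentials in $z$ are orthogonal under this weight. The integral over $z$ of the squared sum is therefore at most

$$Cr^2\sum_{v,y}\Big|\sum_sa_{k,v,s,y}\,e^{-\mathrm i\zeta s}\Big|^2.$$

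Integrating over $|\zeta|\le\pi/r$ by Parseval's identity and summing over $k$ proves (A.5). By duality,

$$\sum_\iota\langle f,e_\iota\rangle^2\le Cr\|f\|^2\qquad\text{for all }f\in L^2.\tag{A.6}$$

*Step 3: Sensitivity.* Let $\psi_\iota(\omega)=\langle\mu_\omega,e_\iota\rangle$. By (A.4) and the substitution $u=F_l(p,z)$,

$$\partial_\iota\psi_\iota=-\frac1{M'}\iint D_\iota(p,z)\,e_\iota\big(F_l(p,z),z\big)\,dp\,dz.$$

At this value of $u$, (A.3) gives $\tilde p=p+2\sin\vartheta/(7k)+8D_l/7$. Put $t=(p-s-y\cdot z)/r$. Since $K\ge1/r$,

$$\Big|e_\iota(F_l,z)-g(t)\cos\big(\vartheta+\tfrac27\sin\vartheta\big)\Big|\le C\Big(\frac1{Kr}+K|D_l|\Big).$$

At any $(p,z)$, at most one $s$ for each $y$ contributes to $D_l$. Under the prior we thus have

$$\mathbb ED_l^2\le C\eta^2r^2/|\mathcal Y|\le C\eta^2r^{d+1}=C\eta^2/K^2.$$

The periodic function $\cos(\vartheta+\frac27\sin\vartheta)$ has mean

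$$-\kappa=-\frac1{2\pi}\int_0^{2\pi}\sin\vartheta\,\sin\big(\tfrac27\sin\vartheta\big)\,d\vartheta<0.$$

For fixed $z$, $\vartheta$ equals $krt$ plus a constant. One integration by parts gives, uniformly in $z$,

$$\int\phi(t)g(t)\cos\big(\vartheta+\tfrac27\sin\vartheta\big)\,dt=-\kappa+O\big(1/(Kr)\big).$$

Combining these estimates,

$$\mathbb E\,\partial_\iota\psi_\iota=\frac{\eta r^2}{4M'|\mathcal Y|}\Big(\kappa+O(\eta)+O\big(1/(Kr)\big)\Big).$$

Fix $\eta$ small enough. For all small $r$ we then have

$$\mathbb E\,\partial_\iota\psi_\iota\ge c\,r^{d+1}/M'.\tag{A.7}$$

*Step 4: Information.* Given the design of one day, let $\mathbf Q_l\in\mathbb R^m$ hold the values of $Q_l$, and let $\varphi_l$ be the $N(\mathbf Q_l,\sigma^2I)$ density. The prices of that day have density $\bar\varphi=M'^{-1}\sum_l\varphi_l$, and

$$\partial_\iota\bar\varphi=\frac{\varphi_l\,\langle\,\cdot-\mathbf Q_l,\ \partial_\iota\mathbf Q_l\rangle}{M'\sigma^2}.$$

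Jensen's inequality gives $1/\bar\varphi\le M'^{-1}\sum_{l'}1/\varphi_{l'}$. With $\Delta=\mathbf Q_l-\mathbf Q_{l'}$, so that $|\Delta|^2\le4m$, completing the square gives for any $a\in\mathbb R^m$

$$\int\frac{\varphi_l^2}{\varphi_{l'}}\,\langle\,\cdot-\mathbf Q_l,a\rangle^2=e^{|\Delta|^2/\sigma^2}\big(\sigma^2|a|^2+\langle\Delta,a\rangle^2\big)\le C|a|^2.$$

So the day carries Fisher information at most $C|\partial_\iota\mathbf Q_l|^2/M'^2$ about $\omega_\iota$. By A4 and (A.4), the information in the whole sample satisfies

$$J_\iota\le\frac{Cn}{M'^2}\iint\frac{D_\iota^2}{f_l}\,dp\,dz\le\frac{Cnr^{2d+1}}{M'^2}.\tag{A.8}$$

*Step 5: Conclusion.* We may assume that $\tilde\mu$ is bounded. The van Trees inequality in the coordinate $\omega_\iota$ (Gill and Levit, 1995), with expectations taken also over the prior, states that

$$\mathbb E\langle\tilde\mu-\mu_\omega,e_\iota\rangle^2\ge\frac{(\mathbb E\,\partial_\iota\psi_\iota)^2}{\pi^2+\mathbb EJ_\iota}.$$

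Sum over the $\asymp M'r^{-d}$ indices and use (A.6)–(A.8):

$$\mathbb E\|\tilde\mu-\mu_\omega\|^2\ge c\,\frac{r^{d+1}/M'}{1+nr^{2d+1}/M'^2}.$$

With $c_1=\min\{c_0,1\}/2$, choose

$$M'=\min\{M,\lceil c_1M_n\rceil\},\qquad 1/r=\big\lceil(n/M'^2)^{1/(2d+1)}\big\rceil.$$

For large $n$ we have $M'\le\min\{c_0,1\}M_n$, and hence $1/r\ge n^{1/(d^2+d+1)}$. So $r$ is small and at least $c_0M_n\ge M'$ channels exist, as Step 1 requires. The lower bound is then $c(M'/n^{d+1})^{1/(2d+1)}\asymp\rho_{n,M}$, and A5 transfers it to $L^2(\Lambda)$. ∎

**Proof of Corollary 2.1.** The upper bound is Lemma A.2. For the lower bound take $m=\sigma=1$ and a uniform design. Theorem 2.1(ii) and Lemma A.3 give

$$c\rho_{n,M}\le4t^2+C\,H(t,\mathcal M_M)/n.$$

Let $n$ be the largest integer with $c\rho_{n,M}\ge8t^2$. Then $n\asymp h_M(t)/t^2$, which exceeds $n_0$ for small $t$, and $H(t,\mathcal M_M)\ge4nt^2/C$. ∎

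### A.3. Two-sample results

**Proof of Proposition 3.1.** Put $\varrho=\min\{u_0,1-u_0\}$. Let $\nu_0$ consist of three uniform parts:

- mass $u_0-\varrho/2$ on $[-1,0]\times\{0\}$;
- mass $1-u_0-\varrho/2$ on $[0,1]\times\{0\}$;
- mass $\varrho$ on $[-1/2,1/2]\times[-b,b]^q$.

Obtain $\nu_1$ by multiplying the density of the third part by $1+\phi'((x_0+y\cdot z_0)/r)$, with $r$ small. Both cost densities lie between $\varrho/2$ and $3$ on $[-1,1]$ and vanish elsewhere. Moreover,

$$D(p,z):=(F_{\nu_1}-F_{\nu_0})(p,z)=\varrho r\,\mathbb E\,\phi\Big(\frac{p-y\cdot(z-z_0)}r\Big),$$

where $y$ is uniform on $[-b,b]^q$. By symmetry $Q_{\nu_0}(u_0,z_0)=0$. Since $D(0,z_0)=\varrho r\phi(0)$, we get $Q_{\nu_1}(u_0,z_0)\le-\varrho r\phi(0)/3$.

The Fourier transform of $D$ in $p$ is $\varrho r^2\hat\phi(r\xi)\chi(\xi(z-z_0))$, where $\chi\in L^2(\mathbb R^q)$ is the characteristic function of $y$. Because $\hat\phi(\xi)=O(|\xi|^q)$ near zero,

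$$\iint D^2\,dp\,dz\le Cr^4\int|\hat\phi(r\xi)|^2\,|\xi|^{-q}\,d\xi\le Cr^{d+2}.$$

By (A.1), the Kullback–Leibler divergence between samples from $Q_{\nu_1}$ and $Q_{\nu_0}$ is at most $Cnr^{d+2}$. Take $\mu_A=Q_{\nu_0}$ and $\mu_B=Q_{\nu_1}$, let $r$ be a small multiple of $n^{-1/(d+2)}$, and apply Pinsker's inequality. ∎

**Proof of Theorem 3.1.** Condition on both designs. The expression inside the supremum defining $I_P$ is linear in $Q$, so $I_P$ also bounds it for the mean $\mu_P$. Hence $\hat\tau-\tau$ is the sum of a bias, of absolute value at most $I_A+I_B$, and a centered term. As in Lemma A.3, the centered term is sub-Gaussian with variance proxy $2\Gamma^2\bar\sigma^2/n$. This proves the level.

Under the overlap condition, the weights $w^*(U_{ij},Z_i)$ with $w^*=d\Lambda_0/d\Lambda_P\le\Gamma$ are admissible. The process

$$Q\mapsto\frac1{nm}\sum_{ij}(w^*Q)(U_{ij},Z_i)-\int Q\,d\Lambda_0$$

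is centered and vanishes at $Q=0\in\mathcal Q$. By independence over days, its increments are sub-Gaussian with variance proxy $\Gamma^2\|Q-Q'\|_\infty^2/n$. The sup-norm entropy in Lemma A.1 has a finite Dudley integral because $\beta<2$. Thus $\mathbb EI_P\le Cn^{-1/2}$, which gives the bound on $\mathbb E|\hat\tau-\tau|$.

Finally, failure to reject implies

$$\tau\le|\hat\tau-\tau|+I_A+I_B+2\Gamma\bar\sigma\sqrt{\log(1/\alpha)/n},$$

and Markov's inequality gives the bound on the power. ∎
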